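# A frequency-constrained Chow–Rashevskii theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets $\Lambda$ of harmonics for which every bracket-generating driftless system, with any number of inputs, remains locally controllable over one period when the spectra of its controls are confined to $\Lambda$. This happens if and only if $\Lambda$ contains $0$ and solutions of $p+q=r$ with $p$ and $q$ both arbitrarily large. In that case finitely many harmonics from $\Lambda$ suffice for a given number of inputs and bracket length, and the constraint raises the cost of short manoeuvres by at most a constant factor. The same condition characterizes global controllability of all bracket-generating left-invariant driftless systems on connected nilpotent Lie groups. Sufficiency persists under fast enough sampling, with the constraint imposed on the discrete Fourier transform. With $0$ adjoined, the powers of two and the squares satisfy the condition, while the odd numbers and the primes do not.

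## I. Introduction

Actuators and flexible structures often tolerate only certain frequencies, and it is natural to impose this restriction when the control is designed. Paruchuri and Chatterjee [1] incorporated hard constraints on the support of the control spectrum into the discrete-time Pontryagin maximum principle. Kotpalliwar, Paruchuri, Phogat, Chatterjee and Banavar [2] did so on matrix Lie groups. These results describe an optimal control when one exists. They leave open a prior question: which frequency constraints allow a nonlinear system to be steered at all?

For driftless systems without constraints, controllability is settled by the Chow–Rashevskii theorem [3]. Its proof concatenates controls, an operation that destroys spectral constraints. Steering by sinusoids has a long history [4]–[8], but there the designer selects frequencies to create the resonances that each Lie bracket requires. It is also known that dense families of controls suffice [3], and that on a Carnot group a finite-dimensional space spanned by members of any dense family suffices [9, Proposition K]. A space of controls that omits even one harmonic is not dense, so these results do not apply.

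In this article we characterize the sets of harmonics under which the local Chow–Rashevskii theorem survives for all driftless systems. Brackets of length $k$ are excited by $k$ frequencies that sum to zero, so one might expect a new condition for each $k$. We show that all obstructions already occur at length at most three. The difficulty is that, in a sparse spectrum, a long resonance may split into short ones, and every bracket must then be recovered from the interactions of the short ones.

We state the problem in §II and the main result in §III. The proof occupies §IV, and examples follow in §V.

## II. Problem setup

Let $X_1,\dots,X_m$ be smooth vector fields on a manifold, and consider

$$\dot x(t)=\sum_{i=1}^m u^{(i)}(t)X_i(x(t)),\qquad t\in[0,2\pi].\tag{1}$$

The system has *step at most $s$* at $\bar x$ if the brackets of length at most $s$ span the tangent space there. It is *bracket generating* if it has finite step everywhere. Let $\operatorname{dist}(x_0,x_1)$ be the infimum of $\|v\|_{L^1}$ over all unconstrained controls $v$ steering $x_0$ to $x_1$. By the Chow–Rashevskii theorem, $\operatorname{dist}$ is continuous near any point of finite step.

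### Frequency constraints

For $\Lambda\subset\{0,1,2,\dots\}$, let $\mathcal U_\Lambda$ be the space of finite sums

$$u(t)=\sum_{n\in\Lambda}(a_n\cos nt+b_n\sin nt),\qquad a_n,b_n\in\mathbb R^m .$$

Let $\mathcal U_\Lambda^N$ consist of the controls obtained by sampling these at the instants $2\pi t/N$, $t=0,\dots,N-1$, and holding each value until the next instant. The discrete Fourier transform of the samples is supported in $\pm\Lambda$ modulo $N$, which is a constraint of the kind used in [1], [2]. For a left-invariant system on a matrix Lie group, the sampled dynamics are

$$g_{t+1}=g_t\exp\Big(\frac{2\pi}{N}\sum_i u_t^{(i)}X_i\Big).\tag{2}$$

A *Schur triple* in $\Lambda$ is a triple $(p,q,r)\in\Lambda^3$ with $1\le p\le q$ and $p+q=r$. The case $p=q$ is allowed.

## III. Main result

**Theorem 1.** *For $\Lambda\subset\{0,1,2,\dots\}$ the following are equivalent.*

1. *$0\in\Lambda$, and $\Lambda$ contains Schur triples with $p$ arbitrarily large.*
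2. *For all $m,s$ there is a finite set $\Lambda_0\subset\Lambda$ with the following property. If (1) has step at most $s$ at $\bar x$, then there are a neighbourhood $O$ of $\bar x$ and a constant $K$ such that any $x_0\in O$ can be steered to any $x_1\in O$ by some $u\in\mathcal U_{\Lambda_0}$ with*
$$\|u\|_\infty\le K\operatorname{dist}(x_0,x_1).$$
3. *Every bracket-generating left-invariant system (1) on a connected nilpotent Lie group can be steered between any two points by a control in $\mathcal U_\Lambda$.*
4. *For every bracket-generating left-invariant system (1) on a connected nilpotent matrix Lie group of step at most three, the controls in $\mathcal U_\Lambda$ steer the identity to every point of some neighbourhood of the identity.*

**Corollary 2.** *Assume condition 1 and fix $m,s$. There is an $N_0$ such that statement 2 holds with $\mathcal U^N_{\Lambda_0}$ in place of $\mathcal U_{\Lambda_0}$ for all $N\ge N_0$, with $O$ and $K$ independent of $N$.*

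*Moreover, let $\mathbb X$ be a connected open set on which the step is at most $s$, and let $\mathbb U$ be a neighbourhood of $0\in\mathbb R^m$. Any two points of $\mathbb X$ can be joined within $\mathbb X$ by finitely many successive $\mathbb U$-valued controls from $\mathcal U_{\Lambda_0}$. The same holds for $\mathcal U^N_{\Lambda_0}$ when $N\ge N_0$.*

*Remark 1.* The absence of drift is essential. If $n\notin\Lambda$, the fully actuated system $\dot z=\mathrm inz+u^{(1)}+\mathrm iu^{(2)}$ has $z(2\pi)=z(0)$ for all $u\in\mathcal U_\Lambda$. In particular, the theorem does not cover the torque-driven spacecraft model of [2].

*Remark 2.* Statement 2 cannot be made global. The even numbers satisfy condition 1, but the corresponding controls have period $\pi$. On $\mathrm{SL}(2,\mathbb R)$ they therefore reach only squares, and miss $\operatorname{diag}(-2,-1/2)$.

*Remark 3.* An individual system may need less than condition 1. The proof gives no explicit bound on the size of $\Lambda_0$.

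## IV. Proof of the main result

The proof has six steps.

- **(S-i)** We encode the end-point map in a Lie series $Z$, the correction.
- **(S-ii)** We reduce sufficiency to showing that the components of $Z$ have unbounded rank.
- **(S-iii)** We treat frequencies as complex variables and extract brackets as residues.
- **(S-iv)** We prove the rank statement in odd degrees.
- **(S-v)** We prove it in even degrees.
- **(S-vi)** We prove necessity.

The correction is a version of the one introduced by Écalle and Vallet [10]. The notion of rank, and its use to find nonsingular zeros, go back to Birch [11] and Schmidt [12]. Working at a nonsingular closed loop and exploiting time reversal follows Coron's return method [13].

### (S-i): The correction

Let $V=\mathbb C^m$, and let $L=\bigoplus_k L_k$ be the free Lie algebra on $V$, viewed inside the tensor algebra. Series are handled degree by degree. The tensor algebra acts on $L$ by $x_1\cdots x_n\cdot Y=[x_1,[\dots,[x_n,Y]]]$. For example, $L_2^l\cdot L_n$ is the span of the brackets $[W_1,[\dots,[W_l,Y]]]$ with $W_i\in L_2$ and $Y\in L_n$. Define the ideals

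$$G_d=\sum_{a,b\ge d}[L_a,L_b].$$

We need the following fact.

**(F)** Modulo $G_2$, the space $L_n$ is spanned by the elements $x^{n-1}\cdot y$ with $x,y\in V$.

Indeed, $V$ acts on $[L,L]/G_2$ by commuting operators, so the elements $x^{n-2}\cdot[y,z]$ span. Differentiating $x^{n-1}\cdot z$ in $x$ along $y$ and antisymmetrizing in $y,z$ gives $n\,x^{n-2}\cdot[y,z]$.

A *letter* is a function $x^{\langle\omega\rangle}=xe^{\omega t}$ with $x\in V$ and *frequency* $\omega\in\mathbb C\setminus\{0\}$. A *signal* is a finite sum of letters. A bar denotes the constant term, or *mean*, of an exponential sum.

For each signal $u$ there is a unique series $Z(u)=\sum_{k\ge2}Z_k(u)$, with $Z_k(u)\in L_k$, such that the solution of

$$\dot P=P\,(u+Z(u)),\qquad P(0)=1,\tag{3}$$

is an exponential sum in every degree. To see this, suppose that $Z_2,\dots,Z_{k-1}$ have been found, and solve (3) with $Z_k=0$. The part of degree $k$ is an exponential sum plus a term $tY$. Since $\log P$ is a Lie series, $Y\in L_k$, and we must take $Z_k=-Y$.

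The recursion and its uniqueness give the following properties.

- **(Z1)** $Z_k$ is a homogeneous polynomial of degree $k$ in the coefficients of $u$, and it commutes with linear maps of $V$. It is invariant under time translation, so it contains only monomials whose frequencies sum to zero.
- **(Z2)** Its coefficients depend rationally on the frequencies, as long as the same sums of at most $k$ frequencies vanish.
- **(Z3)** $Z(cu(c\,\cdot))=cZ(u)$ for $c\ne0$.

For a list $\mathbf x$ of $n$ signals, $Z(u;\mathbf x)$ denotes the $n$th derivative of $Z$ at $u$ along them. Write $\operatorname{Ad}_P=\sum_\mu R_\mu e^{\mu t}$ and $S=R_0$. The operator $S$ is the action of a tensor series with constant term $1$, and is therefore invertible. If $\omega_1+\dots+\omega_n=0$ and no proper nonempty subsum vanishes, put

$$C(x_1^{\langle\omega_1\rangle},\dots,x_n^{\langle\omega_n\rangle})=-\sum_{\pi\in\mathfrak S_n}\frac{x_{\pi1}\cdots x_{\pi n}}{\prod_{l=1}^{n-1}(\omega_{\pi1}+\dots+\omega_{\pi l})}.\tag{4}$$

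For $n=1$ this means $-x_1$, and for $n=2$ it equals $-[x_1,x_2]/\omega_1$.

**Lemma 1.** *Suppose that no proper nonempty subsum of $\omega_1,\dots,\omega_n$ is cancelled by a sum, possibly empty, of at most $k$ frequencies of $u$. Then, in degrees at most $k$,*

$$Z(u;x_1^{\langle\omega_1\rangle},\dots,x_n^{\langle\omega_n\rangle})=S^{-1}\sum C\big((R_{\mu_1}x_1)^{\langle\omega_1+\mu_1\rangle},\dots,(R_{\mu_n}x_n)^{\langle\omega_n+\mu_n\rangle}\big),\tag{5}$$

*where the sum runs over the $\mu_l$ with $\sum_l(\omega_l+\mu_l)=0$.*

*Proof.* Put $v=\sum z_lx_l^{\langle\omega_l\rangle}$ and compute modulo $z_1^2,\dots,z_n^2$. By (Z1), $Z(u+v)-Z(u)=z_1\cdots z_nZ(u;\mathbf x)$. Write the solution of (3) for $u+v$ as $P_1P$. Then

$$\dot P_1=P_1\operatorname{Ad}_P\big(v+z_1\cdots z_nZ(u;\mathbf x)\big).$$

Multiply $P_1$ on the left by a constant so that its mean is $1$. Successive integrations determine the coefficients of the proper subproducts of $z_1\cdots z_n$ and produce the denominators in (4). The coefficient of the full product in $\dot P_1$ has zero mean, which is (5). ∎

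If $f$ is a scalar exponential sum, then $Z(\dot fx)=0$, and (5) gives

$$Z(\dot fx;y^{\langle\omega\rangle})=-\big(\overline{e^{f\operatorname{ad}x}}\big)^{-1}\;\overline{e^{f\operatorname{ad}x}e^{\omega t}}\;y.\tag{6}$$

**Lemma 2.** *Let $n\ge3$ and $\omega_1\omega_2(\omega_1+\omega_2)\ne0$. For Zariski-generic $\omega_3,\dots,\omega_n$ subject to $\sum\omega_l=0$, the values of (4) span $L_n$.*

*Proof.* The values lie in $L_n$ by Lemma 1 with $u=0$. For $n=3$,

$$C=-\frac1{\omega_1+\omega_2}\Big(\frac{[x_1,[x_2,x_3]]}{\omega_1}+\frac{[x_2,[x_1,x_3]]}{\omega_2}\Big),\tag{7}$$

and we take $x_1=x_2$ and use (F). Next, let a subsum $\omega_J$ tend to zero, and suppose that the only other proper subsum tending to zero is the complementary one. The singular terms of (4) are those whose word begins with $J$ or with $J^c$, so

$$\omega_J\,C(\mathbf x)\longrightarrow-[C(\mathbf x_J),C(\mathbf x_{J^c})].\tag{8}$$

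Spanning is a Zariski-open condition, so the lemma follows by induction from (8) with $J=\{n\}$. ∎

### (S-ii): Reduction to a rank statement

A *form* is a complex homogeneous polynomial of degree at least two. Its *rank* is the codimension of its critical set. A family of forms is *bounded* if their ranks are bounded.

- **(R1)** Rank is subadditive and does not increase under linear substitutions. Hence a fixed number of polarizations preserves boundedness.
- **(R2)** The condition that the rank be at most $\rho$ is Zariski closed in the coefficients.
- **(R3)** Rank is additive for forms in disjoint sets of variables, and nonzero forms have positive rank.
- **(R4)** Suppose that each form $g_j$ is linear in a variable $b_j\in V$ that occurs in no other $g_i$, and let the $t_j$ be new scalar variables. If $\sum t_j^dg_j$ has rank $\rho$, then $\sum g_j$ has rank at most $(2m+1)\rho$.

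The first three follow from the standard dimension theorems, since critical sets are cones.

For (R4), take a component of the critical set of codimension $\rho$. It lies in the hyperplane $\{t_j=0\}$ for a set $J$ of at most $\rho$ indices. Where the other $t_j$ are nonzero, the substitution $b_j\mapsto t_j^db_j$ for $j\notin J$ is invertible, and it maps the component into the critical set of $\sum_{j\notin J}g_j$. This sum therefore has rank at most $\rho$. Each omitted $g_j$ is a sum of $m$ products and has rank at most $2m$.

**Proposition 3.** *Let $\Lambda$ contain Schur triples with $p$ arbitrarily large, let $k\ge2$, and let $\xi\in L_k^*$. If the forms $\xi Z_k$, on signals with frequencies in finite subsets of $\pm\Lambda\setminus\{0\}$, are bounded, then $\xi=0$.*

We first deduce statements 2 and 3 and Corollary 2 from condition 1 and Proposition 3.

***A nonsingular loop.*** Fix $m,s$ and truncate at degree $s$. Let $n_*=\sum_{k=2}^s\dim L_k$. If $n_*=0$, take $W=\{0\}$ and $u^*=0$ in what follows.

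Otherwise, Proposition 3, (R1), (R2) and compactness of projective space provide a finite set $\Lambda_1\subset\Lambda\setminus\{0\}$ such that $\xi Z_k$ has rank greater than $2n_*$ on signals with frequencies in $\pm\Lambda_1$, for all $2\le k\le s$ and all $\xi\ne0$. By (Z3), the same holds for the frequencies $\pm\mathrm i\Lambda_1$, that is, on the complexification of $W=\mathcal U_{\Lambda_1}$.

The critical set of a polynomial has dimension at most that of the critical set of its leading form, as one sees by passing to the cone at infinity. Thus every nontrivial linear combination of the components of $Z$ has a critical set of codimension greater than $2n_*$. These combinations form a projective space of dimension $n_*-1$. Hence the set $\Sigma$ where $\mathrm dZ$ is not onto has codimension greater than $n_*$. The same bound holds for $\Sigma\cap W$ in $W$.

Split $u\in W$ into its odd and even parts $u_o+u_e$. By (Z3) with $c=-1$, the real polynomial map $u_e\mapsto Z(u_o+u_e)\in\mathbb R^{n_*}$ is odd. By the Borsuk–Ulam theorem, it vanishes somewhere on every centred sphere in every subspace of dimension $n_*+1$. Its zero set is semialgebraic, so it has codimension at most $n_*$. This holds for every $u_o$, so $Z^{-1}(0)$ has codimension at most $n_*$ in $W$. Consequently there is a $u^*\in W\setminus\Sigma$ with $Z(u^*)=0$.

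Let $E(u)$ be the value at $2\pi$ of the solution of $\dot P=Pu$, $P(0)=1$, in the real free nilpotent group of step $s$. Put $\Lambda_0=\Lambda_1\cup\{0\}$. Then $E(u^*)=1$, and (5) gives, for $v\in\mathcal U_{\Lambda_0}$,

$$\mathrm dE(u^*)v=\int_0^{2\pi}\operatorname{Ad}_Pv\,\mathrm dt=2\pi S\big(\bar v-Z(u^*;v-\bar v)\big).$$

This map is onto. There is therefore a smooth map $\chi$ from a closed ball $\mathbb B$ about $0$ in the Lie algebra to $\mathcal U_{\Lambda_0}$, with $E(\chi(Y))=\exp Y$.

We have $E(\varepsilon u)=\delta_\varepsilon E(u)$, where $\delta_\varepsilon$ multiplies degree $k$ by $\varepsilon^k$. Hence $E(\mathcal U_{\Lambda_0})$ is the whole group. Statement 3 follows by passing to quotients.

***General systems.*** Work in a chart at $\bar x$. Let $\Theta(Y)$ be the image of $x_0$ under the time-one flow of the vector field $Y(X_1,\dots,X_m)$. The map $\Theta$ is a submersion at $0$, uniformly for $x_0$ near $\bar x$. We use the standard estimate that the end point of (1) under a control $v$ is

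$$\Theta(\log E(v))+O(\|v\|_{L^1}^{s+1}),$$

locally uniformly in $x_0$ (see [14]). It holds because the two points have the same Chen–Fliess expansion through order $s$.

Let $x_0\ne x_1$ be close to $\bar x$, and put $\varepsilon=2\operatorname{dist}(x_0,x_1)$. Choose $v$ steering $x_0$ to $x_1$ with $\|v\|_{L^1}\le\varepsilon$. For $|y-x_1|\le\varepsilon^s$ there is a continuous solution of $\Theta(Y(y))=y$ with $Y(y)=\log E(v)+O(\varepsilon^s)$. Its part of degree $k$ is $O(\varepsilon^k)$. For a suitable constant $K_1$, the control

$$u_y=K_1\varepsilon\,\chi\big(\delta_{1/(K_1\varepsilon)}Y(y)\big)$$

is therefore defined. It has size $O(\varepsilon)$ and steers $x_0$ to $y+O(\varepsilon^{s+1})$. By Brouwer's theorem, some $u_y$ steers $x_0$ exactly to $x_1$. This proves statement 2.

***Sampling and pointwise constraints.*** Let $\chi(Y)^N$ be the sampled control. The maps $Y\mapsto\log E(\chi(Y)^N)$ converge to the identity in $C^1(\mathbb B)$. For large $N$ they have continuous right inverses on $\frac12\mathbb B$, so the preceding argument applies uniformly in $N$.

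If $O$ is small enough, the controls take values in $\mathbb U$ and the trajectories stay in $\mathbb X$. Connectedness of $\mathbb X$ completes the proof of Corollary 2.

### (S-iii): Free frequencies and residues

Until the end of (S-v), $k$ and $\xi$ satisfy the hypotheses of Proposition 3. Functionals on $L_D$ are extended by zero to the other degrees.

***Free frequencies.*** Some frequencies will be parameters in a complex affine space. *Generic* means outside a proper algebraic subset. This subset always includes the hyperplanes on which a signed sum of at most $2k$ frequencies vanishes without vanishing identically.

By (Z2) and (R2), a rank bound that holds on a Zariski-dense set of parameters holds for generic parameters. Since $\Lambda$ is infinite, $\Lambda^l$ is Zariski dense in $\mathbb C^l$. Therefore *$\xi Z_k$ remains bounded when we adjoin any number of generic pairs of frequencies $\pm\theta$.* We call these *free pairs*.

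***The triples.*** Choose a sequence of Schur triples with $p_i\to\infty$ and $p_i/q_i\to\kappa\in[0,1]$, such that $q_i-p_i$ is constant or is positive and tends to infinity. For each triple put

$$(\alpha,\beta,\gamma)=\begin{cases}(-r,q,p)&\text{if }p<q,\\(p,p,-r)&\text{if }p=q.\end{cases}$$

An *admissible sum* for a triple has at most $k$ terms, and uses $\pm\alpha$ freely and each of $\beta,\gamma$ at most once. It is either zero or of modulus at least $p$. No single term equals $-\gamma$, and only the term $\gamma$ equals $\gamma$. After thinning the sequence we have the following.

**(T)** Let $\sigma_i$ be admissible sums for distinct triples, and suppose that $\sum\sigma_i=\epsilon\sum_{i\in J}\gamma_i$, where $\epsilon=\pm1$ and $|J|\le2$. Then $\sigma_i=\epsilon\gamma_i$ for $i\in J$, and $\sigma_i=0$ otherwise.

Indeed, the difference between $\sigma_i$ and its asserted value is zero, or has modulus at least $p_i$, or equals $\epsilon(q_i-p_i)$ with $i\in J$. If the sequence grows fast enough, nonzero differences cannot cancel. When $q_i-p_i$ is constant, this uses that the differences of the last kind have the same sign.

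***Three families.*** Consider finitely many *copies*, indexed by $j$. Each copy has two triples of its own from the sequence, written $(\alpha_j,\beta_j,\gamma_j)$ and $(\alpha'_j,\beta'_j,\gamma'_j)$.

The *background* $u$ is a signal whose frequencies are the $\pm\alpha_j$ and finitely many free pairs. The signals $w$ and $w'$ have the frequencies $\beta_j$ and $\gamma_j$, respectively. All vector coefficients are independent variables. For $\psi\in L_D^*$ with $D\le k$, define the following families of forms.

- $\mathrm I_n(\psi)$, for $n\ge3$, consists of the forms $\sum_j\psi Z(u;w,\mathbf x_j)$. Here $\mathbf x_j$ is a list of $n-2$ letters whose frequencies are generic subject to having sum $\gamma_j$.
- $\mathrm{II}_n(\psi)$, for $n\ge5$, is defined in the same way, except that two of the frequencies in $\mathbf x_j$ are fixed at $\alpha'_j,\beta'_j$.
- $\mathrm{III}(\psi)$ consists of the forms $\sum_j\psi Z(u;w,w',\mathbf x_j)$, where $\mathbf x_j$ has the three frequencies $\alpha'_j,\beta'_j,\gamma'_j$.

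The families $\mathrm I_3(\xi)$ and $\mathrm{III}(\xi)$ are polarizations of $\xi Z_k$, and are therefore bounded. For III we use that, by (Z1) and (T), the three primed letters in a monomial belong to the same copy.

**Lemma 4.** *Let $d\ge2$, and let $\mathbf x$ be a list of letters. Suppose that every collection of frequencies with sum $\pm\nu$, drawn from $\mathbf x$ without repetition and from $u$ freely, has at least $d-1$ members. Then $Z(u;\mathbf x,a^{\langle\theta\rangle},b^{\langle-\theta\rangle})$ has at most a simple pole at $\theta=-\nu$. Modulo $G_{d+1}$, its residue is*

$$-\sum_{\mathbf x=\mathbf x'\sqcup\mathbf x''}\big[Z(u;\mathbf x',a^{\langle-\nu\rangle}),\,Z(u;\mathbf x'',b^{\langle\nu\rangle})\big].\tag{9}$$

*Proof.* Apply (5) at $v=u+\sum z_lx_l^{\langle\omega_l\rangle}$, modulo the $z_l^2$. It gives

$$Z(v;a^{\langle\theta\rangle},b^{\langle-\theta\rangle})=-S^{-1}\sum_\mu\frac{[R_\mu a,R_{-\mu}b]}{\theta+\mu}.$$

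The residue is $-S^{-1}[SA,SB]$, where $A=Z(v;a^{\langle-\nu\rangle})$ and $B=Z(v;b^{\langle\nu\rangle})$. Both $A$ and $B$ have only terms of degree at least $d$. By the Leibniz rule, $S[A,B]$ and $[SA,SB]$ are both congruent modulo $G_{d+1}$ to

$$[A,B]+[(S-1)A,B]+[A,(S-1)B].$$

The residue is thus congruent to $-[A,B]$. Now take the coefficient of $\prod z_l$. ∎

***Cuts.*** Choose in each copy a list $I_j$ of $i<d$ letters, and assign $d-i$ free pairs to that copy. Attach letters $a_j^{\langle\theta_j\rangle},b_j^{\langle-\theta_j\rangle}$ to one of these pairs. Attach to the others two lists $\mathbf c_j,\tilde{\mathbf c}_j$ of $d-i-1$ letters with opposite frequencies.

Differentiate the form with respect to $u$ once along each of the $2(d-i)$ signals obtained by summing corresponding new letters over $j$. Then set $u$ to zero at these frequencies. Let $\nu_j$ be the total frequency of $I_j$ and $\mathbf c_j$. Replace $a_j$ by $(\theta_j+\nu_j)a_j$ and let $\theta_j\to-\nu_j$.

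We call this operation the *$d$-cut at $I$*. It preserves boundedness by (R1) and (R2).

**Lemma 5.** *Let $\psi\in L_D^*$ vanish on $G_{d+1}$, where $2\le d\le D/2$. For $A\in L_d$ put $\psi_A=\psi([A,\cdot])$.*

*(a) Let $D-n$ be even and positive. Suppose that $\mathrm I_n(\psi)$ is bounded, or that $\mathrm{II}_n(\psi)$ is bounded and $d\ge3$. Then $\mathrm I_{n'}(\psi_A)$ is bounded for some $n'\ge3$ with $D-d-n'$ even and nonnegative.*

*(b) Let $d=2$. If $\mathrm{II}_n(\psi)$ is bounded and $D\ge n+2$, then $\mathrm{II}_n(\psi_A)$ is bounded. If $\mathrm{III}(\psi)$ is bounded and $D\ge8$, then $\mathrm{III}(\psi_A)$ is bounded.*

*(c) If $D$ is even, $3\le d<D/2$ and $\mathrm{III}(\psi)$ is bounded, then $\mathrm{II}_{d+2}(\psi_A)$ is bounded.*

*Proof.* We make a $d$-cut, with $I_j$ chosen as follows.

- In (a), $I_j$ consists of $i$ letters of $\mathbf x_j$, including those at $\alpha_j',\beta_j'$ in type II. We take $i=\min\{d-1,\lfloor(n-1)/2\rfloor\}$ if $d<D/2$, and $i=n/2$ if $d=D/2$. Then $n'=n+d-2i$ has the stated numerical properties.
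- In (b), $I_j$ is one letter of $\mathbf x_j$ other than those at $\alpha'_j,\beta'_j$.
- In (c), $I_j$ consists of the letters at $\gamma_j$ and $\gamma_j'$.

We claim that Lemma 4 applies, and that up to sign the cut is

$$\sum_j\psi\Big(\big[C(I_j,\mathbf c_j,a_j^{\langle-\nu_j\rangle}),\;Z(u;\text{remaining arguments},\tilde{\mathbf c}_j,b_j^{\langle\nu_j\rangle})\big]\Big).\tag{10}$$

By genericity, a collection with sum $\nu_j$ contains $\mathbf c_j$, and one with sum $-\nu_j$ contains $\tilde{\mathbf c}_j$. The other members sum to $\pm\omega_j$, where $\omega_j$ is the total frequency of $I_j$. In types I and II, let $H_j$ be the letters of $\mathbf x_j$ other than those at $\alpha'_j,\beta'_j$.

Suppose first that $I_j$ contains some but not all of $H_j$. A sum equal to $\omega_j$ contains $I_j\cap H_j$ by genericity, and then all of $I_j$ by (T). A sum equal to $-\omega_j$ contains $H_j\setminus I_j$ and at least two further terms making up $-\gamma_j$. It therefore has at least $n-i$ terms in (a), and at least three in (b).

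In the remaining cases $\omega_j$ is an integer. A sum equal to $\pm\omega_j$ contains all or none of the list $H$ of any copy. Counting that list as the term $\gamma$ in type I, and as the terms $\gamma,\gamma'$ in type II, we can apply (T). The cases are these.

- If $i=1$, the only single term equal to $\omega_j$ is $I_j$, and no single term equals $-\omega_j$.
- In (c), the only sum of at most two terms equal to $\omega_j$ is $I_j$, while $-\omega_j$ requires four terms.
- In type II with $i=2$, a sum equal to $\omega_j=-\gamma'_j$ contains $I_j$. A sum equal to $\gamma_j'$ contains $H_j$ and at least two terms cancelling $\gamma_j$, so it has at least $n-2$ terms.
- In type $\mathrm I_4$ with $d=D/2$, both sums require two terms. The degree leaves room only for the list $H$ and the frequencies $\alpha,\beta$ of one copy, so the sum equal to $\gamma_j$ is $H_j=I_j$.

Thus Lemma 4 applies. Since $\psi(G_{d+1})=0$, only the terms of (9) with a factor of degree exactly $d$ contribute. If $d<D/2$, the second factor always has larger degree. If $d=D/2$, both factors have degree $d$. In either case the first factor is the one displayed in (10), which proves the claim.

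The values of this first factor span $L_d$, by Lemma 2 if $d\ge3$ and trivially if $d=2$. For each $j$, write $A$ as a combination, with coefficients $\lambda_{j,\iota}$, of its values on the $m^d$ tuples $\iota$ of basis vectors. For each $\iota$, substitute $t_j$ times that tuple for the letters of the first factor, and substitute $\lambda_{j,\iota}b_j$ for $b_j$. Sum over $\iota$ and remove the factors $t_j^d$ by (R4). This gives bounded forms of the asserted type for $\psi_A$.

It remains to check that their frequencies are Zariski dense among those allowed in that type. This is immediate except in type II with $i=2$. There the new letters fall into two groups, generic subject to having sums $\gamma_j+\gamma_j'$ and $-\gamma'_j$. Density follows by letting the primed triples range over the sequence. ∎

### (S-iv): Odd degrees

**Lemma 6.** *Let $\psi\in L_D^*$, where $D=n+2l\le k$ and $l\ge0$.*

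*(a) If $\mathrm I_n(\psi)$ is bounded, then $\psi=0$.*

*(b) If $\mathrm{II}_n(\psi)$ is bounded, then $\psi(G_3)=0$. If in addition $\psi(L_2^{l+1}\cdot L_{n-2})=0$, then $\psi=0$.*

*Proof.* We first show that, in both cases, $\psi(x^{D-1}\cdot y)=0$ for all $x,y\in V$.

Use no free pairs. Restrict one letter of each $H_j$ to multiples of $y$, and all other variables to multiples of $x$. The $j$th summand is computed by (6). By (T), the factors coming from other copies cancel in that quotient, so the summands involve disjoint variables.

Let $z_1,z_2$ be the coefficients of $e^{\alpha_jt},e^{-\alpha_jt}$ in $f$. Put $z=z_1z_2$ and $\mathcal J(z)=\sum_a z^a/(a!)^2$, so that $\mathcal J$ is the mean of $\exp(z_1e^{\alpha_jt}+z_2e^{-\alpha_jt})$. Up to a nonzero monomial in the other variables, the $j$th summand is $\psi(x^{D-1}\cdot y)$ times the part of degree $2l+1$ of

$$z_1\frac{\mathcal J'}{\mathcal J}\quad(p<q),\qquad\qquad\frac{\partial}{\partial z_1}\Big(z_1^2\frac{\mathcal J''}{\mathcal J}\Big)\quad(p=q).\tag{11}$$

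This part is nonzero. Indeed, $z\mathcal J''+\mathcal J'=\mathcal J$, so $h=\mathcal J'/\mathcal J$ satisfies $z(h'+h^2)+h=1$. Writing $h=\sum(-1)^ah_az^a$, we obtain the classical recursion for the Rayleigh sums of the Bessel function,

$$h_0=1,\qquad(a+1)h_a=\sum_{b+c=a-1}h_bh_c .$$

Hence every $h_a$ is positive. All coefficients of $\mathcal J''/\mathcal J=(1-h)/z$ are then nonzero as well. Now (R3) gives $\psi(x^{D-1}\cdot y)=0$.

We proceed by induction on $D$. Suppose that $\psi\ne0$. By (F), $\psi(G_2)\neq0$. Let $d\le D/2$ be maximal with $\psi(G_d)\ne0$. Then $\psi_A\ne0$ for some $A\in L_d$.

Let $l=0$. By (T), the summands involve disjoint variables, and the $j$th is $\psi C$ evaluated on $\mathbf x_j$ and the letters at $\alpha_j,\beta_j$. In (a) it is nonzero by Lemma 2, contradicting (R3). In (b) with $d\ge3$ it is again nonzero: apply (8) to a splitting into $d$ and $n-d$ letters that separates $\alpha_j,\beta_j$ from $\alpha'_j,\beta'_j$, and use Lemma 2 on each side. Hence $d=2$ in (b). This means that $\psi(G_3)=0$ and $\psi(L_2\cdot L_{n-2})\ne0$, as required.

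Let $l\ge1$. In (a), and in (b) with $d\ge3$, Lemma 5(a) and the induction hypothesis give $\psi_A=0$, a contradiction. Thus $d=2$ in (b), and $\psi(G_3)=0$. If the additional hypothesis holds, then $\psi_A(L_2^l\cdot L_{n-2})=0$. Lemma 5(b) and the induction hypothesis again give $\psi_A=0$. ∎

For odd $k$, Proposition 3 follows by applying Lemma 6(a) to $\mathrm I_3(\xi)$.

### (S-v): Even degrees

Let $k$ be even, and suppose that $\xi\ne0$. Apply the first part of the preceding proof to $\sum_j\xi Z(u;y_j^{\langle-\theta_j\rangle})$, where $u$ has the free frequencies $\pm\theta_j$. The relevant series is $z_1\mathcal J'/\mathcal J$, and we obtain $\xi(x^{k-1}\cdot y)=0$. By (F), there is a maximal $d$ with $\xi(G_d)\ne0$, and $2\le d\le k/2$.

Make a $d$-cut of $\xi Z_k$ with $I$ empty and with only free pairs in the background. In each copy it produces a list $\mathbf x_j$ of $d$ letters with generic frequencies of sum zero, and a list $\tilde{\mathbf x}_j$ with the opposite frequencies.

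If $d=k/2$, Lemma 4 shows that the result is $-\sum_j\xi([C(\mathbf x_j),C(\tilde{\mathbf x}_j)])$. This is unbounded by Lemma 2 and (R3). Hence $k=2d+2l$ with $l\ge1$, and the cut shows that the forms

$$\sum_j\xi\Big([C(\mathbf x_j),Z(u;\tilde{\mathbf x}_j)]-[C(\tilde{\mathbf x}_j),Z(u;\mathbf x_j)]\Big)\tag{12}$$

are bounded.

***The case $d\ge3$.*** By Lemmas 5(c) and 6(b), every $\xi_A$ with $A\in L_d$ vanishes on $G_3$. To reach a contradiction, it suffices by Lemma 6(b) to show that every $\xi_A$ vanishes on $L_2^l\cdot L_d$.

Make a $2$-cut of (12) at the first letter $x_1$ of each $\mathbf x_j$. Use Lemma 4 on the inner factors, modulo $G_3$. Up to nonzero scalars, they become

$$\big[[\tilde x_1,b],Z(u;a,\tilde x_2,\dots,\tilde x_d)\big]\quad\text{and}\quad\big[[x_1,a],Z(u;b,x_2,\dots,x_d)\big].$$

Substitute $a=x_1$, which removes the second term of (12). Then make $l-1$ further $2$-cuts, each at the second letter of the remaining factor $Z$. Each cut splits off a bracket of two independent vectors and replaces that letter by a new one.

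The summands now involve disjoint variables. By (R3),

$$\xi\big([C(x_1,\dots,x_d),\;W_1\cdots W_l\cdot C(y_1,\dots,y_d)]\big)=0\quad\text{when }y_1=x_1,$$

for all $W_i\in L_2$. The frequencies of the $x_i$ are generic with sum zero, and those of the $y_i$ are their opposites. By repeated use of (8), we may replace the two factors $C$ by $x_d\cdots x_3\cdot[x_1,x_2]$ and $y_d\cdots y_3\cdot[y_1,y_2]$.

Call the resulting multilinear expression $\Phi(x_1,x_2,x_3;y_1)$, with the other variables fixed. It vanishes when $y_1=x_1$ and when $x_1=x_2$, so it is alternating in $y_1,x_1,x_2$. Its cyclic sum over $x_1,x_2,x_3$ vanishes by the Jacobi identity. Setting $y_1=x_3$ in that sum shows that $\Phi$ also vanishes when $y_1=x_3$.

Thus $\Phi$ is alternating in all four variables, and the cyclic sum gives $3\Phi=0$. This excludes $d\ge3$.

***The case $d=2$: brackets of elements of $L_2$.*** Now $\xi(G_3)=0$ and $k=2n\ge6$. We show that

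$$\xi(L_2^{n-1}\cdot L_2)=0.\tag{13}$$

Define sets $\mathcal P_n$ of Lie polynomials in pairs $B_i=(a_i,b_i)$, $1\le i\le n$. The set $\mathcal P_2$ consists of $[[a_2,b_1],[a_1,b_2]]$. The set $\mathcal P_n$ consists of the polynomials

$$T_iY=\big[[a_n,b_i],Y|_{B_i=(a_i,b_n)}\big]-\big[[a_i,b_n],Y|_{B_i=(a_n,b_i)}\big],\qquad Y\in\mathcal P_{n-1},\ i<n.$$

Every member of $\mathcal P_n$ changes sign under the interchange of some two of its pairs.

Polarize $\xi Z_k$ completely, with $n$ free pairs $\pm\theta_1,\dots,\pm\theta_n$ in each copy. By Lemma 4, the residue at $\theta_n=\theta_i$ forces pairs $n$ and $i$ to come from the same copy. Modulo $G_3$, it equals $\theta_i^{-1}T_i$ applied to the corresponding expression for $n-1$ pairs.

Taking such residues successively in $\theta_n,\dots,\theta_2$ gives a sum in disjoint variables. Its summands are nonzero multiples of $\xi(Y)$, for any prescribed $Y\in\mathcal P_n$. By (R3), $\xi$ vanishes on the values of $\mathcal P_n$.

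Let $Y\in\mathcal P_{n-1}$. The identities $\xi(T_iY)=0$ say that $\xi([[a_0,b_0],Y(B_1,\dots,B_{n-1})])$ is invariant under every interchange $B_0\leftrightarrow B_i$. It is therefore symmetric in all the pairs. It also changes sign under one interchange, so it is zero. Thus each $\xi_A$ with $A\in L_2$ vanishes on the values of $\mathcal P_{n-1}$. Repeating this purely algebraic step down to $\mathcal P_2$ proves (13).

***The case $d=2$: interaction of two triples.*** Let $h\ge1$ be maximal with $\xi(L_2^h\cdot L_{k-2h})\ne0$, and put $D=k-2h+2$. By (13), $D\ge6$. Applying Lemma 5(b) $h-1$ times gives $\psi\in L_D^*$ such that $\mathrm{III}(\psi)$ is bounded and

$$\psi(G_3+L_2^2\cdot L_{D-4})=0,\qquad\psi(L_2\cdot L_{D-2})\ne0.\tag{14}$$

For a tensor $Q$, let $\partial_Q$ be the derivation extending the map $x\mapsto Q\cdot x$ on $V$. Put $\Delta_QY=Q\cdot Y-\partial_QY$. This operator is zero when $Q\in L$.

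We need two limits. In both, $v$ is a signal with fixed frequencies, and a triple tends to infinity along our sequence.

*First limit.* For $c,c'\in V$,

$$p^2r\,\psi Z(v;c^{\langle p\rangle},c^{\langle q\rangle},c'^{\langle-r\rangle})\to\psi\Delta_QZ(v),\qquad Q=\kappa\,cc'c+(1+\kappa+\kappa^2)[c,c']c.\tag{15}$$

To prove this, insert (7) into (5) and expand to first order in $\mu_1,\mu_2$. The remainder is $O(p^{-3}r^{-1})$. The term of order zero lies in $L_3$, where $\psi$ vanishes.

Multiplying $R_\mu c$ by $\mu$ amounts to replacing $\operatorname{Ad}_Pc$ by its derivative $\operatorname{Ad}_P[v+Z(v),c]$. Differentiating (7) therefore gives the first-order term

$$S^{-1}\overline{\operatorname{Ad}_P\big(Q_0\cdot(v+Z(v))\big)},\qquad Q_0=\frac{cc'c+(1+p/q+q/p)[c,c']c}{pqr}.$$

The function $\operatorname{Ad}_P(Q_0\cdot v+\partial_{Q_0}Z(v))$ is the derivative of $(\partial_{Q_0}P)P^{-1}$, so it has zero mean. Hence the first-order term equals $\Delta_{Q_0}Z(v)$, and (15) follows.

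*Second limit.* Put $f=z_1e^{\alpha t}+z_2e^{-\alpha t}+z_3e^{\beta t}$, and work modulo $z_3^2$ in degrees at most $k$. Then the coefficients of $Z(v+\dot fx)$ stay bounded, and

$$Z(v+\dot fx;y^{\langle\gamma\rangle})=Z(\dot fx;y^{\langle\gamma\rangle})+O(1/p).\tag{16}$$

Indeed, write $P=\tilde Pe^{fx}$, so that $\dot{\tilde P}=\tilde P\,e^{f\operatorname{ad}x}(v+Z)$. Each frequency that occurs is a sum of frequencies of $v$ plus an admissible sum. Call it *fast* if the admissible sum is nonzero. Its modulus is then at least $p-O(1)$.

By induction on the degree, the coefficients of $Z$ and $\tilde P$ are bounded, and the fast coefficients of $\tilde P$ are $O(1/p)$. For $g=e^{f\operatorname{ad}x}$ and for $g=e^{f\operatorname{ad}x}e^{\gamma t}$, the mean of $\operatorname{Ad}_{\tilde P}\,g$ is therefore the product of the two means, up to $O(1/p)$. The mean of $\operatorname{Ad}_{\tilde P}$ cancels in (5), which gives (16).

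*Use of the limits.* Among the forms in $\mathrm{III}(\psi)$ without free pairs, choose one, $F$, of largest rank. Add one copy, and specialize its variables as follows.

- Its contribution to $u+w$ is $\dot fx$.
- Its contribution to $w'$ is $z_4y^{\langle\gamma\rangle}$.
- Its primed letters are $z_5$ times those in (15), with the normalizing factor of (15) included in the last one.

Send the new primed triple to infinity, and then the new unprimed triple, along a subsequence on which all coefficients converge. By (15), (16) and (11), the only limiting term that contains $z_4$ is a nonzero monomial in $z_1,\dots,z_5$ times $\psi\Delta_Q(x^{D-4}\cdot y)$. The other terms reduce to $F$ when all the $z_i$ vanish.

Now multiply $z_1,z_2,z_3,z_5$ by $\varepsilon$ and $z_4$ by $\varepsilon^{1-D}$, and let $\varepsilon\to0$. The limit is $F$ plus that single term. By (R1) and (R2), its rank does not exceed that of $F$. So (R3) forces

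$$\psi\Delta_Q(x^{D-4}\cdot y)=0\qquad\text{for all }x,y,c,c'.$$

Taking $c'=c$ gives this identity with $\kappa c^3$ in place of $Q$. Polarizing gives it with $\kappa\,cc'c$, because $c^2c'+cc'c+c'c^2=3cc'c+[c,[c,c']]$. It therefore holds for $\Delta=\Delta_{Ac}$, where $A=[c,c']$.

*Conclusion.* The operator $\Delta$ vanishes on $V$ and satisfies

$$\Delta[Y,Y']=[\Delta Y,Y']+[Y,\Delta Y']+[A\cdot Y,c\cdot Y']+[c\cdot Y,A\cdot Y'].\tag{17}$$

In particular, $\Delta L\subset G_2$. Let $\mathcal N$ be the ideal $G_3+[[L,L],G_2]$. By (14), $\psi(\mathcal N)=0$.

By (17), the restriction of $\Delta$ to $[L,L]$ commutes modulo $\mathcal N$ with the action of $V$, and hence with that of $L$. Thus $\Delta G_2\subset\mathcal N$, and (F) gives $\psi\Delta=0$. Consequently, for any $v_i\in V$, the functional $\varphi(Y)=\psi(v_1\cdots v_{D-5}\cdot Y)$ on $L_5$ vanishes on every

$$\Delta[y,z]=[[c,y],[A,z]]-[[c,z],[A,y]].$$

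We show that this forces $\varphi([L_2,L_3])=0$. Put

$$\Phi(a,y;z;b,w)=\varphi\big([[a,y],[[b,w],z]]\big),$$
$$\Omega(abw|yz)=\Phi(a,y;z;b,w)-\Phi(a,z;y;b,w),$$

where all five arguments lie in $V$. Then $\Omega$ vanishes when $a=b$, so it is alternating in its first three arguments as well as in its last two. Direct substitution gives

$$2\Phi(a,y;z;b,w)=\Omega(abw|yz)-\Omega(ybw|az)-\Omega(zbw|ay).$$

Fix five vectors. Let $t_{ij}=t_{ji}$ be the value of $\Omega$ with the $i$th and $j$th vectors after the bar, multiplied by the sign of the arrangement. Put $\sigma_i=\sum_{j\ne i}t_{ij}$.

The Jacobi identity in $z,b,w$ becomes $\sigma_i+\sigma_j=5t_{ij}$. Summing over $j\ne i$ gives $2\sigma_i=\sum_j\sigma_j$ for each of the five indices $i$. Hence all $\sigma_i$ vanish, and so do all $t_{ij}$. Thus $\Omega=0$ and $\Phi=0$.

Modulo $G_3$, the elements $v_1\cdots v_{D-5}\cdot[L_2,L_3]$ span $[L_2,L_{D-2}]$. So $\psi$ vanishes on this space, contrary to (14). This proves Proposition 3. ∎

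### (S-vi): Necessity

Each of statements 2 and 3 implies statement 4, so it remains to derive condition 1 from statement 4. The system $\dot x=u$ on $\mathbb R$ shows that $0\in\Lambda$.

Suppose that every Schur triple in $\Lambda$ has $p\le n_0$. Consider the free nilpotent group of step three on $m>2n_0$ generators. It is a matrix Lie group through its action on the truncated tensor algebra.

Let $u\in\mathcal U_\Lambda$ satisfy $E(u)=\exp Y$ with $Y\in L_3$. Then $\bar u=0$, $Z_2(u)=0$ and $Y=-2\pi Z_3(u)$. Choose a subspace $V_0\subset\mathbb R^m$ of dimension $2n_0$ that contains the coefficients $a_n,b_n$ of $u$ for $1\le n\le n_0$.

The projection of $u$ to $\mathbb R^m/V_0$ has no three frequencies summing to zero. By (Z1), $Y$ lies in the kernel of $L_3(\mathbb R^m)\to L_3(\mathbb R^m/V_0)$.

Since $\dim L_3(\mathbb R^m)=(m^3-m)/3$, this kernel has dimension at most $2n_0m^2$. The subspaces $V_0$ form a family of dimension at most $2n_0m$. For large $m$, the reachable $Y$ therefore lie in a null subset of $L_3(\mathbb R^m)$, and statement 4 fails. This completes the proof of Theorem 1. ∎

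## V. Examples

### A four-dimensional system

Consider, starting from the origin,

$$\dot x_1=u^{(1)},\quad\dot x_2=u^{(2)},\quad\dot x_3=x_1u^{(2)},\quad\dot x_4=x_1^2u^{(2)}.$$

Suppose that $x_1,x_2,x_3$ vanish at time $2\pi$. Then

$$x_4(2\pi)=\int_0^{2\pi}(x_1-\bar x_1)^2u^{(2)}\,\mathrm dt,$$

and this is zero whenever $\Lambda$ has no Schur triple. In contrast, the control $u=(\cos pt,\cos2pt)$ reaches $(0,0,0,-\pi/(2p^2))$. Theorem 1 shows that an unbounded supply of such resonances serves for brackets of every length.

### Sets of harmonics

Adjoin $0$ to each of the following sets.

| Set | Condition 1 | Reason |
|---|---|---|
| Powers of $2$ | holds | $2^n+2^n=2^{n+1}$ |
| Fibonacci numbers | holds | the defining recursion |
| Squares | holds | $(3n)^2+(4n)^2=(5n)^2$ |
| Any set of upper density above $1/2$ | holds | each tail meets every translate of itself |
| Odd numbers, or powers of $3$ | fails | parity |
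| Primes | fails | every Schur triple has $p=2$ |
| $k$th powers, for a fixed $k\ge3$ | fails | Fermat's last theorem [15] |

Finally, suppose that the positive harmonics are divided among finitely many users. Schur's theorem [16] states that every finite colouring of the positive integers has a monochromatic solution of $p+q=r$. Applied to the multiples of $n$ for each $n$, it shows that some user receives Schur triples with $p$ arbitrarily large. With constant controls also permitted, that user can locally steer every bracket-generating driftless system.
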